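# The Optimal Cost of Quasi-Newton Optimization on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much second-order information can accelerate geodesically strongly convex optimization when no curvature condition is imposed. Let $\kappa$ be the condition number and $d$ the dimension. Let $Q$ be the normalized Lipschitz constant of the Hessian, whose variation may grow linearly with the gradient. If a gradient costs $1$, a Hessian costs $w$, and $\omega=\min\{w,d\}$, then the worst-case cost of halving the gradient is
$$\min\{\kappa,\ \sqrt{\kappa}\,Q^{1/4},\ \omega+\omega^{1/3}\sqrt Q\}$$
up to one logarithm, provided $Q\gtrsim\log^2\kappa$. In a wide range of parameters the formula is sharp up to universal constants. A deterministic method with a transported preconditioner attains it on every complete manifold. The lower bound holds in hyperbolic space against all randomized algorithms with exact oracles. Thus, on long and ill-conditioned runs, the best possible quasi-Newton method pays $d^{1/3}$ gradients for each Newton step it replaces.

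## 1 Introduction

Many constrained problems in machine learning become convex once their domain is given a suitable Riemannian metric. This has prompted Riemannian versions of the main Euclidean algorithms, including variance reduction [2] and quasi-Newton methods [3, 4]. Roychowdhury [1] combined these two ideas in a stochastic L-BFGS method (see also [5]), reported clear speedups, and sought a convergence analysis free of curvature conditions. That analysis does not improve on first-order rates. It leaves a basic question open: without curvature conditions, how much can be gained by learning the Hessian from gradients and transporting it along the manifold?

The two extremes are fairly well understood. With first-order smoothness alone, negative curvature rules out Nesterov's acceleration [6, 7], and tight lower bounds are now known for nonsmooth problems as well [8, 9]. With a Lipschitz Hessian, regularized Newton methods need $O(\sqrt Q)$ steps [11, 12]. Han [10] showed that this exponent cannot be improved independently of curvature. These results do not say what a Newton step costs when only gradients are available. Finite differences give a price of $d$, while local superlinear convergence suggests that a good quasi-Newton update might bring the price down to a constant.

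For Euclidean nonconvex problems, reusing old Hessians lowers the price to $\sqrt d$ [13]. Adil, Bullins, Sidford and Zhang [14] lowered it to $d^{1/3}$ up to logarithms. Lower bounds for quadratics [16, 17] can force at most $d$ queries in total, so they do not constrain the price over a long run. We know of no earlier lower bound showing that this price must grow with the dimension on a geodesically convex problem.

**Contributions:** Our results are as follows.

**1.** We prove a lower bound for all randomized algorithms that use values, gradients and Hessians, simultaneously in $\kappa$, $Q$, $d$ and $w$. This is our main result. It covers every quasi-Newton update, memory size and line search.

**2.** We give an algorithm that matches the bound on every complete manifold, using only exponential maps and parallel transport. The balance behind the exponent $1/3$ is that of [14]. Our version needs no curvature bound and loses no logarithms.

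**3.** We show that one geodesically convex function can encode a long sequence of independent linear systems, all in the same coordinates, which must be solved in order.

## 2 Preliminaries

### 2.1 Riemannian geometry

Let $\mathcal M$ be a complete Riemannian manifold of dimension $d\ge2$. We write $\mathrm{Exp}$ for the exponential map, $\Gamma$ for parallel transport along the geodesic in use, and $\nabla^jf$ for covariant derivatives. Tensors carry the operator norm. Unsubscripted $c$ and $C$ are positive universal constants that may change between occurrences.

We represent hyperbolic space $\mathbb H^d$ by pairs $(y,z)\in(0,\infty)\times\mathbb R^{d-1}$ with metric $(dy^2+|dz|^2)/y^2$. Then
$$\cosh \operatorname{dist}\big((y,z),(\bar y,\bar z)\big)=\frac{y^2+\bar y^2+|z-\bar z|^2}{2y\bar y}.\tag{1}$$
The functions $1/y$, $z_i/y$ and $(y^2+|z|^2)/y$ are linear coordinates in the hyperboloid model. Every linear combination $u$ of them therefore satisfies
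$$\nabla^2u=uI.\tag{2}$$

### 2.2 Convexity and smoothness on manifolds

We are given a point $x_0$ and a $C^3$ function $f$ with $\|\nabla f(x_0)\|\le G$. Let $U$ be the closed ball of radius $4G/\mu$ about $x_0$.

**Assumption 1.** On $U$ we have $\mu I\preceq\nabla^2f\preceq LI$, with $\mu>0$.

**Assumption 2.** On $U$ we have $\|\nabla^3f\|\le\rho\,(1+\|\nabla f\|/G)$.

Assumption 1 is the Hessian condition of [1]. Assumption 2 is second-order generalized smoothness [15], and it holds whenever the Hessian is $\rho$-Lipschitz. Growth with the gradient is unavoidable on curved spaces: in constant curvature $-k^2$, the Ricci identity gives $\|\nabla^3f\|\ge k^2\|\nabla f\|/2$ for every $f$. We set
$$\kappa=L/\mu,\qquad Q=\rho G/\mu^2,$$
and enlarge $\rho$ if necessary so that $Q\ge1$.

### 2.3 The cost of an algorithm

An algorithm knows $\mathcal M$, $x_0$ and all the parameters, and may query any point. The value and gradient together cost $1$. The value, gradient and Hessian together cost $w\in[1,\infty]$. Other computation is free. Quasi-Newton methods correspond to $w=\infty$. With $\omega=\min\{w,d\}$, define
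$$\mathcal C(\kappa,Q,\omega)=\min\{\kappa,\ \sqrt\kappa\,Q^{1/4},\ \omega+\omega^{1/3}\sqrt Q\}.$$

## 3 A transported quasi-Newton method

### 3.1 The Algorithm

The method keeps a Hessian estimate $B$ and a bound $\beta$ on its error. It uses $B$ to precondition a regularized Newton system. Products with $H=\nabla^2f(x)$ come from the secant difference
$$Hv\approx h^{-1}\big(\Gamma^{-1}\nabla f(\mathrm{Exp}_x(hv))-\nabla f(x)\big).\tag{3}$$
A *refresh* computes a symmetric $B$ with $\|B-H\|\le\mu$ and sets $\beta=\mu$. It costs $O(\omega)$, using either one Hessian query or $d$ differences. Since $H\succeq\mu I$, it gives $B\succeq0$.

> **Algorithm 1** (parameter $m\ge1$)
>
> 1. Set $x=x_0$ and $r=G/(8\mu\sqrt Q)$. Refresh.
> 2. Compute $g=\nabla f(x)$ and $\gamma=\|g\|$. If $\gamma\le G/2$, return $x$.
> 3. Set $\lambda=\gamma/r$. If $\beta>2mG/r$, refresh.
> 4. Find $s$ whose residual $e=g+(H+\lambda I)s$ satisfies $\|e\|\le\gamma/8$ and $\langle e,s\rangle\le\lambda\|s\|^2/4$.
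> 5. Set $x\leftarrow\mathrm{Exp}_x(s)$, $B\leftarrow\Gamma B\Gamma^{-1}$ and $\beta\leftarrow\beta+\lambda/8$. Go to Step 2.

The *matrix-free variant* never refreshes, and keeps $B=0$ and $\beta=L$ throughout.

### 3.2 Analysis of convergence

We first bound the cost of one step and then state the convergence result. All proofs are in the appendices.

**Lemma 1.** *If $B\succeq0$ and $\|B-H\|\le\beta$, then Step 4 needs $O(\sqrt{1+\beta/\lambda})$ gradients.*

**Proposition 1.** *Let Assumptions 1 and 2 hold on any complete manifold. A deterministic algorithm finds $x$ with $\|\nabla f(x)\|\le G/2$ at cost $O(\mathcal C(\kappa,Q,\omega))$. For $0<\epsilon\le1/2$, it reaches $\|\nabla f(x)\|\le\epsilon G$ at cost*
$$O\Big(\min\big\{\kappa\log\tfrac1\epsilon,\ \ \sqrt\kappa\,(Q^{1/4}+\log\tfrac1\epsilon),\ \ \omega^{1/3}\sqrt Q+\omega\log\tfrac1\epsilon\big\}\Big).$$

The three terms come from gradient descent, the matrix-free variant, and Algorithm 1 with $m=\omega^{2/3}$. The last choice balances the amortized refresh cost $\omega/m$ against the solve cost $\sqrt m$.

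## 4 The matching lower bound

### 4.1 A hard linear system

We need a lower bound for solving linear systems to high accuracy in a dimension proportional to the number of queries. Its proof uses the Wishart conditioning idea of Braverman, Hazan, Simchowitz and Woodworth [16].

**Lemma 2.** *There is a universal $C_0\ge1$ with the following property. Let $m\ge1$, let $\tau,n$ be positive integers with $\tau=1$ or $n\ge C_0\tau$, and let $\log(1/\delta)\ge C_0(\tau/\sqrt m+\log 2m)$. There is a random quadratic on $\mathbb R^n$,*
$$q(z)=\langle A(z-a),z-a\rangle+\alpha,\qquad I\preceq A\preceq C_0mI,\quad |a|\le1,\quad 0\le\alpha\le\delta^3,$$
*such that any algorithm making $\tau$ adaptive value-and-gradient queries comes within distance $\delta$ of $a$ with probability at most $1/100$.*

### 4.2 The result in hyperbolic space

**Proposition 2.** *There are universal $c,C>0$ such that the following holds for all $d\ge2$, $w\in[1,\infty]$, $\kappa\ge C$ and $Q\ge C\log^2\kappa$. There is a distribution of smooth functions on $\mathbb H^d$, satisfying Assumptions 1 and 2 with these values of $\kappa$ and $Q$, on which every randomized algorithm of cost at most*
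$$c\,\mathcal C(\kappa,Q,\omega)/\log\kappa$$
*finds a point with $\|\nabla f(x)\|\le G/2$ with probability at most $1/50$. If $\min\{\kappa/\sqrt Q,\ \omega^{2/3}\}\ge\log\kappa$, the factor $\log\kappa$ can be dropped.*

For example, take $w=\infty$, $Q\ge d^{4/3}$, $\kappa\ge d^{2/3}\sqrt Q$ and $d^{2/3}\ge C\log\kappa$. The optimal number of gradients is then $\Theta(d^{1/3}\sqrt Q)$, although $O(\sqrt Q)$ Newton steps suffice. Taking all summands equal shows that the lower bound also applies to finite-sum methods such as that of [1].

The construction starts from $\log y+4q(z)/y^2$, which is geodesically convex. To decrease it by $T$, one must locate the minimizer of $q$ to accuracy about $e^{-T}$. For a quadratic of condition number $m$, descending a distance $O(m)$ in this way can cost $m^{3/2}$ queries, provided $m^{3/2}\lesssim d$. Over a further distance $O(m)$, Assumption 2 allows us to replace $q$ by an independent quadratic, so the Hessian learned so far becomes useless. Choosing $m\asymp d^{2/3}$ gives $d^{1/3}$ queries per unit distance. The proof must show that the replacement preserves convexity and hides the later quadratics exactly.

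## 5 Conclusion

We have determined the curvature-free cost of strongly convex optimization with gradients and Hessians under Assumptions 1 and 2. Transported curvature information does give a polynomial speedup, but no update rule can make a Newton step cheaper than $d^{1/3}$ gradients in the worst case.

Two questions remain. First, we have not determined the optimal dependence on the number of summands in a finite sum. Second, the dimension-dependent lower bound uses the gradient term in Assumption 2. For a uniformly Lipschitz Hessian, our construction gives only $\Omega(\min\{\kappa,\sqrt Q\}/\log\kappa)$, and that smaller class may be easier.

## References

[1] A. Roychowdhury. Accelerated stochastic quasi-Newton optimization on Riemannian manifolds. arXiv:1704.01700, 2017.

[2] H. Zhang, S. J. Reddi, and S. Sra. Riemannian SVRG: Fast stochastic optimization on Riemannian manifolds. In *NIPS*, 2016.

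[3] W. Ring and B. Wirth. Optimization methods on Riemannian manifolds and their application to shape space. *SIAM J. Optim.*, 2012.

[4] W. Huang, K. A. Gallivan, and P.-A. Absil. A Broyden class of quasi-Newton methods for Riemannian optimization. *SIAM J. Optim.*, 2015.

[5] H. Kasai, H. Sato, and B. Mishra. Riemannian stochastic quasi-Newton algorithm with variance reduction and its convergence analysis. arXiv:1703.04890, 2017.

[6] L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. In *NeurIPS*, 2021.

[7] C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In *COLT*, 2022.

[8] C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

[9] W. Wu et al. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.

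[10] A. Han. The blessing and curse of curvature in higher-order optimization: Horospherical versus geodesic convexity. arXiv:2608.06719, 2026.

[11] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.

[12] N. Agarwal, N. Boumal, B. Bullins, and C. Cartis. Adaptive regularization with cubics on manifolds. *Math. Program.*, 2021.

[13] N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. In *ICML*, 2023.

[14] D. Adil, B. Bullins, A. Sidford, and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. In *NeurIPS*, 2025.

[15] C. Xie et al. Trust region methods for nonconvex stochastic optimization beyond Lipschitz smoothness. In *AAAI*, 2024.

[16] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

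[17] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

[18] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 2009.

## 6 Appendices

### 6.1 Analysis of convergence

**Proof of Lemma 1.** Put $H_\lambda=H+\lambda I$ and $\tilde B=B+(\beta+\lambda)I$. Then $0\preceq\tilde B-H_\lambda\preceq2\beta I$. Hence $T=\tilde B^{-1/2}H_\lambda\tilde B^{-1/2}$ has spectrum in $[\lambda/(\lambda+2\beta),1]$. A scaled Chebyshev polynomial $\pi$ of degree $O(\sqrt{1+\beta/\lambda})$ has $\pi(0)=1$ and $|\pi|\le1/6$ on this interval. Define $p$, $\varphi$ and $s$ by
$$p(t)=(1-t)\pi(t)^2=1-t\varphi(t),\qquad s=-\tilde B^{-1}\varphi(H_\lambda\tilde B^{-1})g.$$
The residual is
$$e=(\tilde B-H_\lambda)\tilde B^{-1/2}\pi(T)^2\tilde B^{-1/2}g,$$
so $\|e\|\le\gamma/18$. Both $p$ and $\varphi$ are nonnegative on the spectrum. With $\hat g=\tilde B^{-1/2}g$, this gives $\langle e,s\rangle=-\langle p(T)\hat g,\varphi(T)\hat g\rangle\le0$.

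Since $\|s\|\ge\gamma/(2(L+\lambda))$, both requirements of Step 4 hold with a known positive margin. On $U$ we have $\|\nabla^3f\|\le\rho(2+4\kappa)$, so the error in (3) is at most $\rho(1+2\kappa)h\|v\|^2$. Evaluating the fixed polynomial $\varphi$ amplifies these errors by a factor bounded in terms of known quantities. A sufficiently small $h$ therefore preserves both requirements. ∎

**Proof of Proposition 1.** *Location of the iterates.* Strong convexity along minimizing geodesics from $x_0$ shows that every $x\in U$ with $f(x)\le f(x_0)$ lies within $2G/\mu$ of $x_0$. It also shows that $f\ge f(x_0)-G^2/(2\mu)$ on $U$. We show below that $f$ decreases at each step. Since
$$\|s\|\le(\gamma+\|e\|)/\lambda\le9r/8,$$
all steps stay in $U$ by induction.

*One step.* Note that $r^2=G/(64\rho)$ and $\gamma>G/2$. As long as $\|\nabla f\|\le2\gamma$ along the step, Assumption 2 gives
$$\|\nabla^3f\|\le4\rho\gamma/G=\lambda/(16r).$$
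On that part of the step, the transported Hessian changes by at most $\lambda/8$. The transported gradient at time $t\in[0,1]$ differs from $g+tHs$ by at most $\gamma/8$.

Now $\|g+Hs\|=\|e-\lambda s\|\le5\gamma/4$, so $\|g+tHs\|\le5\gamma/4$ for all $t\in[0,1]$. The gradient norm thus stays at most $11\gamma/8$, and by continuity these estimates hold along the whole step. In particular, Step 5 preserves $\|B-H\|\le\beta$.

Taylor's formula along the geodesic gives, at the new point $x^+$,
$$f(x^+)-f(x)\le\langle e,s\rangle-\lambda\|s\|^2+\tfrac{\lambda}{48}\|s\|^2\le-\tfrac\lambda2\|s\|^2,\qquad \|\nabla f(x^+)\|\le\lambda\|s\|+\tfrac\gamma4.$$

*Counting steps.* Call a step long if $\|s\|\ge r/4$. A long step decreases $f$ by at least $\gamma r/32$ and at most doubles the gradient norm. Any other step at least halves the gradient norm. Summing over runs of short steps gives
$$\sum_{\text{all}}\gamma\le2G+5\sum_{\text{long}}\gamma\le2G+\frac{160}{r}\cdot\frac{G^2}{2\mu}=O(G\sqrt Q).$$
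There are therefore $O(\sqrt Q)$ steps.

Between two refreshes, $\beta$ grows by at least $mG/r$, so the values of $\gamma$ sum to at least $8mG$. Hence there are $O(1+\sqrt Q/m)$ refreshes. In Step 4 we have $\beta/\lambda\le4m$. By Lemma 1 the total cost is
$$O\big(\omega+\omega\sqrt Q/m+\sqrt{mQ}\big),$$
which is $O(\omega+\omega^{1/3}\sqrt Q)$ for $m=\omega^{2/3}$.

In the matrix-free variant, $\beta/\lambda\le\kappa/\sqrt Q$. Its cost is $O(\sqrt\kappa\,Q^{1/4})$ when $Q\le\kappa^2$. When $Q>\kappa^2$, this term of $\mathcal C$ exceeds $\kappa$ and is not needed.

A gradient step $s=-g/L$ produces the transported gradient $(I-\bar H/L)g$, where $\bar H$ is the average transported Hessian along the step. The gradient norm contracts by $1-1/\kappa$, and the total path length is at most $G/\mu$. This gives the first term, for every $\epsilon$.

*General accuracy.* Restart the other two methods with $G_j=2^{-j}G$ and $Q_j=\max\{1,2^{-j}Q\}$. Assumption 2 remains valid on $U$ for these parameters. All iterates lie within $2G/\mu$ of $x_0$, so minimizing geodesics between them lie in $U$. The decrease in run $j$ is therefore at most $G_j^2/(2\mu)$, and the analysis above applies. Summing over $j$ completes the proof. ∎

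### 6.2 The hard linear system

**Proof of Lemma 2.** For $\tau=1$, take $A=I$, $\alpha=0$, and $a$ uniform on $[0,1]e_1$.

Otherwise let $N=N_0\tau$, where $N_0\le C_0$ is a large universal integer. We work in $\mathbb R^N$ and add the squares of the remaining coordinates to $q$. Put $k=\lceil N/\sqrt m\rceil$ and $S=X^\top X$, where $X$ is an $(N+k)\times N$ standard Gaussian matrix. Theorem 1.1 of [18] gives, for every $\varepsilon>0$,
$$\Pr\big[s_{\min}(X)\le\varepsilon(\sqrt{N+k}-\sqrt{N-1})\big]\le(C\varepsilon)^{k+1}+e^{-cN}.$$
Also $\Pr[\|X\|>4\sqrt N]\le e^{-N/2}$. Thus, for a universal $c_0>0$, the event
$$\mathcal E=\{(c_0k^2/N)I\preceq S\preceq16NI\}$$
has probability at least $1/2$. Set $A=NS/(c_0k^2)$, $a=A^{-1}e_1$, and
$$q(z)=\langle Az,z\rangle-2\langle e_1,z\rangle+q_0,$$
where $q_0$ is $\langle e_1,a\rangle$ rounded up to a multiple of $\delta^3$. Conditioned on $\mathcal E$, this quadratic has the stated form, and $q_0$ takes at most $2\delta^{-3}$ values.

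Fix one such value and the algorithm's randomness. Run the algorithm with this constant term against the unconditioned matrix $S$. It then learns about $S$ only through matrix-vector products. We may assume that its first $j$ queries lie in an adaptively chosen $j$-dimensional space $V_j\supset V_{j-1}$, on which $S$ is revealed. Let $\hat z_j$ minimize $q$ on $V_j$, and put $b_j=e_1-A\hat z_j\in V_j^\perp$. For every $z\in V_\tau$,
$$|b_\tau|^2\le\|A\|\,\langle A(\hat z_\tau-a),\hat z_\tau-a\rangle\le\|A\|^2|z-a|^2.\tag{4}$$

We use the Bartlett decomposition. If $S'$ is Wishart with $p$ degrees of freedom and $v$ is a fixed unit vector, then $S'v=\chi^2v+\chi\xi$. Here $\chi^2$ is chi-squared with $p$ degrees of freedom, and $\xi$ is standard Gaussian on $v^\perp$. The Schur complement on $v^\perp$ is Wishart with $p-1$ degrees of freedom, and these three objects are independent.

By induction, the Schur complement of $S$ on $V_{j-1}^\perp$ is Wishart given the past. One step of elimination in the new direction $v$ gives
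$$b_j=\big(b_{j-1}-\langle v,b_{j-1}\rangle v\big)-\langle v,b_{j-1}\rangle\,\xi/\chi.$$
Here $\xi$ has dimension $n'=N-j\ge N/2$, and $\chi^2$ has $n'+k+1$ degrees of freedom.

Let $R=|\xi|/\chi$ and $t=\langle v,b_{j-1}\rangle^2/|b_{j-1}|^2$. Then
$$|b_j|^2/|b_{j-1}|^2=(1-t+tR^2)(1-\varrho Y).$$
The number $\varrho\in[-1,1]$ depends only on $t$ and $R$. The variable $Y$ is a coordinate of a uniform unit vector in $\mathbb R^{n'}$, independent of $R$. The function $\varrho\mapsto\mathbb E(1-\varrho Y)^{-2}$ is even and convex, so it is at most its value $(n'-2)/(n'-5)$ at $\varrho=1$. By convexity, $(1-t+tR^2)^{-2}\le1-t+tR^{-4}$. Finally,
$$\mathbb ER^{-4}=\frac{(n'+k+1)(n'+k+3)}{(n'-2)(n'-4)}\ge1.$$
Each step therefore multiplies the conditional expectation of $|b_j|^{-4}$ by at most $e^{Ck/N}$. It follows that $\mathbb E|b_\tau|^{-4}\le e^{C(1+\tau/\sqrt m)}$.

On $\mathcal E$, a query within $\delta$ of $a$ forces $|b_\tau|\le Cm\delta$ by (4). Apply Markov's inequality, take a union bound over $q_0$, and condition on $\mathcal E$. The success probability is at most
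$$4\delta^{-3}(Cm\delta)^4e^{C(1+\tau/\sqrt m)},$$
which is at most $1/100$ for large $C_0$. ∎

### 6.3 The hard function

Fix $0<\mu\le1/100$, $m\ge1$, and positive integers $\tau,J$, with $\tau=1$ or $C_0\tau\le d-1$. Put
$$b=4C_0m,\qquad M=8b,\qquad\sigma=\sqrt\mu,\qquad W=\begin{cases}C_1b,&J\ge2,\\0,&J=1,\end{cases}$$
$$\ell=C_2\big(\tau/\sqrt m+\log(m/\mu)+W\big),\qquad\delta=e^{-\ell}.$$
We assume that
$$J\ell\le c_2/\mu.\tag{5}$$
The universal constants are chosen in order: $C_1$ large, then $C_2$ large, then $c_2$ small. In particular, Lemma 2 applies and $\sqrt\delta\le\sigma e^{-W}$.

Draw independent quadratics $q^{(1)},\dots,q^{(J)}$ from Lemma 2 with $n=d-1$, having data $A^{(k)},a^{(k)},\alpha^{(k)}$. Put $r_k=\delta^{2k-1}$, $a_0=0$ and $a_k=a_{k-1}+r_ka^{(k)}$. Define
$$P_k(y,z)=\frac{4r_k^2}{y^2}\,q^{(k)}\Big(\frac{z-a_{k-1}}{r_k}\Big).$$
We absorb the constant term into one extra coordinate by setting
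$$\bar a_k=\big(a_k,\,r_k\sqrt{\alpha^{(k)}}\big),\qquad u_k=\frac{(z,0)-\bar a_k}{y},\qquad R_k=y\sqrt{1+|u_k|^2}.$$
Then $P_k=\langle A_ku_k,u_k\rangle$ for a constant matrix $A_k$ with $4I\preceq A_k\preceq bI$. Summing a geometric series gives, for $i\ge k$,
$$|\bar a_i-\bar a_k|,\ \ |(a_J,0)-\bar a_k|\ \le\ 2r_k\delta^{3/2}\ \le\ 2\sigma r_k\delta e^{-W}.\tag{6}$$

Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $k<J$, put $\theta_k=\theta\big(W^{-1}\log(r_k\delta/R_k)\big)$. With $x_0=(1,0)$, define
$$\Phi=P_1+\sum_{k<J}\theta_k(P_{k+1}-P_k),\qquad F=M\log(1+\Phi/M),$$
$$f=\log y+F+\mu\operatorname{dist}(\cdot,x_0)^2.$$

By (6) and the triangle inequality,
$$R_{k+1}\le r_{k+1}\delta\quad\Longrightarrow\quad R_k\le3\sigma r_k\delta e^{-W}<r_k\delta e^{-W}.\tag{7}$$
The cutoffs are therefore nested, and the transition zones $Z_k=\{r_k\delta e^{-W}\le R_k\le r_k\delta\}$, for $k<J$, are disjoint. Near $Z_k$ we have $\Phi=(1-\theta_k)P_k+\theta_kP_{k+1}$. Away from these zones, $\Phi$ is locally a single $P_k$.

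On $Z_k$, (6) gives $|u_{k+1}-u_k|\le2\sigma(1+|u_k|)$. Consequently,
$$|u_{k+1}|\le C(|u_k|+\sigma),\qquad |u_k|^2\le C(\Phi+\sigma^2)\qquad\text{on }Z_k.\tag{8}$$

**Lemma 3.** *The function $f$ is $\mu$-strongly convex on $\mathbb H^d$. It satisfies Assumptions 1 and 2 with $G=6/5$, $L=C_3m$ and $\rho=C_3$, for a universal $C_3\ge1$.*

**Proof.** Fix a point and a unit tangent vector with components $(v_0,v_z)$ in the orthonormal frame $y\partial_y,\,y\partial_{z_i}$. Put $\nu=|v_z|$. Primes denote derivatives along the corresponding geodesic. By (2),
$$(\log y)''=-\nu^2,\qquad u_k'=(v_z,0)-v_0u_k,\qquad u_k''=u_k.$$

*Step 1: constant weights.* Let $P=|u|_A^2$ be one of the $P_k$. Then $P'=2\langle u,u'\rangle_A$ and $P''=2|u'|_A^2+2P$. We have
$$2|u'|_A^2+|v_0u|_A^2\ge\tfrac23|(v_z,0)|_A^2\ge\tfrac83\nu^2,$$
$$|u'|_A^2\le(\nu\sqrt b+|v_0|\sqrt P)^2\le P-\tfrac12\nu^2P+3b.$$
Together with Cauchy–Schwarz, these give
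$$P+\tfrac83\nu^2\le P''\le4P-\nu^2P+6b,\qquad (P')^2\le2P(P''-2P).\tag{9}$$
Differentiating the Hessian and using (2) gives
$$(\nabla_X\nabla^2P)(Y,Z)=dP(Y)\langle X,Z\rangle+dP(Z)\langle X,Y\rangle+2\,dP(X)\langle Y,Z\rangle.$$
Also $y\partial_yP=-2P$. All these relations persist for convex combinations of the $P_k$ with constant weights; for the last inequality of (9), use Cauchy–Schwarz again. For any such combination they imply
$$PP''-(P')^2\ge\nu^2P^2-6bP,\quad |P'|\le2P+3b,\quad 2P\le\|\nabla P\|,\quad\|\nabla^3P\|\le4\|\nabla P\|.\tag{10}$$

*Step 2: transition errors.* Now let $P$ be $\Phi$ with its weights frozen at the chosen point, so that $P=\Phi$ there. We claim that
$$E:=\max\{|\Phi'-P'|,\,|\Phi''-P''|\}\le\tfrac1{100}\min\{\nu^2+P+\sigma^2,\ 1+\nu^2P\}.\tag{11}$$
Only points in a zone $Z_k$ need attention. Put $u=u_k$, $\psi=\log R_k$ and $D=P_{k+1}-P_k$. Since $R_k^2/y$ satisfies (2),
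$$\psi'=\frac{v_0+\langle u,(v_z,0)\rangle}{1+|u|^2},\qquad\psi''=2\psi'(v_0-\psi').$$
Here $v_0=(\log y)'$, so these formulas also show that the first three covariant derivatives of $\psi$ are bounded by $C$. Using (8), we obtain
$$|\theta_k'|+|\theta_k''|\le\frac CW\cdot\frac{1+\nu|u|}{1+|u|^2},\qquad |D|+|D'|\le Cb\,(\nu^2+|u|^2+\sigma^2).$$
Since $\Phi'-P'=\theta_k'D$ and $\Phi''-P''=2\theta_k'D'+\theta_k''D$, it follows that
$$E\le\frac{Cb}W\min\{\nu^2+|u|^2+\sigma^2,\ 1+\nu^2|u|^2\}.$$
Now (8) proves (11) for large $C_1$.

*Step 3: Hessian bounds.* We have $M+P+2|P'|+E\le2M+6P$. Use the first bound of (11) on $2ME$ and the second on $6PE$. With (9), (10) and $M=8b$, this gives
$$\begin{aligned}(M+\Phi)\Phi''-(\Phi')^2&\ge M\big(P+\tfrac83\nu^2\big)+\nu^2P^2-6bP-(2M+6P)E\\&\ge\nu^2\big(2M+\tfrac12P^2\big)-M\sigma^2.\end{aligned}$$
Multiply by $M/(M+P)^2$. Since $M\ge4$, the result is $F''\ge\nu^2-\sigma^2$. Squared distance has Hessian at least $2I$, so $f''\ge2\mu-\sigma^2=\mu$.

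The same estimates show that $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|$ are at most $C(M+\Phi)$. Hence $\|\nabla F\|$ and $\|\nabla^2F\|$ are at most $CM$.

*Step 4: the third derivative.* On $Z_k$, the function $D$ and its first two derivatives are bounded by $Cb(1+P)$, by (8)–(10). The product rule and (10) give, at every point,
$$\|\nabla^3\Phi\|\le4\|\nabla P\|+C(1+P)\le C(1+\|\nabla P\|).$$
By (10) and (11), $\|\nabla\Phi-\nabla P\|\le(1+\|\nabla P\|)/100$. Thus $\|\nabla^3\Phi\|\le C(1+\|\nabla\Phi\|)$. The chain rule and the last paragraph of Step 3 now yield
$$\|\nabla^3F\|\le\frac{CM}{M+\Phi}\,(1+\|\nabla\Phi\|)\le C(1+\|\nabla F\|).$$

*Step 5: the remaining terms.* The first three derivatives of $\log y$ are bounded. For $\varrho=\operatorname{dist}(\cdot,x_0)$ we have
$$\nabla^2(\varrho^2/2)=d\varrho\otimes d\varrho+\varrho\coth\varrho\,(I-d\varrho\otimes d\varrho),$$
so the first three derivatives of $\varrho^2$ are at most $C(1+\varrho)$. The first three derivatives of $f-F$ are therefore at most $C$ on $U$. This proves both assumptions.

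Finally, near $x_0$ we have $\Phi=P_1$, and $|u_1(x_0)|\le2\delta$. Hence $\|\nabla f(x_0)\|\le1+Cb\delta\le6/5$. ∎

### 6.4 From linear systems to query complexity

Say that $(y,z)$ *hits* phase $k$ if $|z-a_k|\le r_k\delta$. Put $K=\lceil J/2\rceil$.

**Lemma 4.** *If $\|\nabla f(x)\|\le3/5$, then $x$ hits all the phases $1,\dots,K$.*

**Proof.** Suppose that $x=(y,z)$ misses a phase $k\le K$. Then $R_k>r_k\delta$. Let $j\le k$ be the least index with $R_j>r_j\delta e^{-W}$. Whether $j=k$ or $j<k$, we have $R_j\ge\delta^{2K}$. By (7), either $\Phi(x)=P_j(x)$ or $x\in Z_j$. So (8) gives $1+\Phi\ge c(1+|u_j|^2)$, and
$$f(x)\ge\log y+\log(1+\Phi)\ge\log(R_j^2/y)-C.$$

Compare $x$ with $\bar x=(\bar y,a_J)$, where $\bar y=r_J\delta^{3/2}=e^{-T}$ and $T=(2J+\frac12)\ell$. At $\bar x$ we have $R_J\le r_J\delta$, so $\Phi=P_J\le4$. Therefore
$$f(\bar x)\le-T+4+\mu(T+1)^2.$$
By (6), the numerator in (1) lies between $R_j^2/2$ and $2R_j^2$. The distance $\Delta=\operatorname{dist}(x,\bar x)$ thus satisfies
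$$\Delta=\log(R_j^2/y)+T+O(1).$$
Since $R_j^2/y\ge R_j\ge\delta^{2K}$, we get $\Delta\ge J\ell/2-C\ge T/10$. Convexity now gives
$$\|\nabla f(x)\|\ge\frac{f(x)-f(\bar x)}\Delta\ge1-\frac CT-C\mu T>\frac35,$$
by the choice of $C_2$ and by (5). ∎

**Lemma 5.** *If $\tau\le w$, then an algorithm of cost less than $\tau K/2$ finds a point with $\|\nabla f\|\le3/5$ with probability at most $1/50$.*

**Proof.** Fix the algorithm's randomness, and regard its output as a last, free query. Keep a counter $j$, initially $1$, and process each query as follows.

1. While $j\le K$ and the query hits phase $j$, disclose $q^{(j)}$ and increase $j$.
2. If $j\le K$ still holds, charge the cost of the query to phase $j$. If it was a Hessian query, also disclose $q^{(j)}$ and increase $j$.

If a point misses phase $j$, then (7) shows that $\theta_i$ vanishes near that point for every $i\ge j$. There, $f$ depends only on $q^{(1)},\dots,q^{(j)}$. Its value and gradient can be computed from the disclosed quadratics and one first-order query to $q^{(j)}$ at $(z-a_{j-1})/r_j$. In particular, $q^{(j)}$ is independent of the history when the counter reaches $j$.

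Call a phase cheap if it ends with total charge less than $\tau$. Since $w\ge\tau$, a cheap phase must end with a hit after at most $\tau-1$ first-order answers. By Lemma 2, each phase is cheap with probability at most $1/100$.

By Lemma 4, success requires all $K$ phases to end. If this happens at cost less than $\tau K/2$, more than half of the phases are cheap. Markov's inequality bounds the probability of this by $1/50$. ∎

**Proof of Proposition 2.** Set
$$\zeta=\frac1\mu=\frac{\min\{\kappa,\sqrt Q\}}{2C_3},\qquad\bar m=\frac{\kappa}{C_3\zeta}\ge2.$$
By Lemma 3, every $m\in[1,\bar m]$ gives parameters at most $\kappa$ and $Q$. We enlarge $L$ and $\rho$ to obtain equality. The hypotheses make $\zeta/\log\kappa$ larger than any required universal constant, and $\log(m/\mu)\le\log\kappa$. Considering the cases $\sqrt Q\le\kappa$ and $\sqrt Q>\kappa$ shows that
$$\mathcal C(\kappa,Q,\omega)\le C\min\{\zeta\sqrt{\bar m},\ \omega+\omega^{1/3}\zeta\}.\tag{12}$$
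Let $m_0=\min\{\bar m,\omega^{2/3}\}$, and let $c_3$ be a small universal constant.

*Case 1: $m_0\le c_3\zeta$.* Take
$$m=m_0,\qquad\tau=\max\{1,\lfloor m^{3/2}/(2C_0)\rfloor\},\qquad W=C_1b.$$
Then $\tau\le w$, the dimension requirement holds, and $\ell\le C(m+\log\kappa)$. The integer $J=\lfloor c_2\zeta/\ell\rfloor$ is at least $2$ and satisfies (5). Lemma 5 gives the lower bound
$$\frac{\tau J}4\ge\frac{c\,\zeta\sqrt m}{1+(\log\kappa)/m}.$$
By (12), $\mathcal C\le C\zeta\sqrt m$. The denominator is at most $2\log\kappa$. Under the additional hypothesis of the proposition it is at most $2$, because $\bar m\ge\kappa/\sqrt Q$.

*Case 2: $m_0>c_3\zeta$.* Now (12) gives $\mathcal C\le C\min\{\omega,\zeta\sqrt{\bar m}\}$. Take
$$J=1,\qquad m=\bar m,\qquad\tau=\max\{1,\lfloor c_4\min\{\omega,\zeta\sqrt{\bar m}\}\rfloor\},$$
with $c_4$ small. Again $\tau\le w$ and the dimension requirement holds. Since $W=0$,
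$$\ell\le C_2(1+c_4\zeta+\log\kappa)\le c_2\zeta,$$
so (5) holds. Lemma 5 gives the lower bound $\tau/2\ge c\,\mathcal C$. ∎

Finally, take $m=\tau=1$ in the construction of Case 1. Step 3 of Lemma 3 then bounds $\|\nabla F\|$ by a universal constant, so $\|\nabla^3f\|\le C$ throughout $U$. After reducing $\zeta$ by a constant factor, this proves the bound for uniformly Lipschitz Hessians stated in Section 5.
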